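# Sketched Newton Value Iteration Can Take Exponential Time under Every Step-Size Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched Newton Value Iteration (SNVI) solves a Markov Decision Process (MDP) with $n$ states by applying a Newton step to $k$ randomly chosen Bellman equations at a time. The full Newton method converges globally on every MDP, while the published guarantee for SNVI assumes star-convexity. We ask whether damping can replace this assumption. For asymptotic convergence it can: on every MDP, SNVI with a small constant step converges almost surely at a linear rate. For iteration complexity it cannot. For every discount factor $\gamma\in(0,1)$, we construct MDPs on which SNVI stays a constant distance from the solution for $e^{cn}$ iterations, with probability $1-e^{-cn}$. The same instance works for every sketch size $k\le cn$ and every step-size schedule in $[0,1]$, including schedules that adapt to past iterates. The number of actions, the rewards and the condition number of the Jacobian are bounded independently of $n$.

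## Introduction

Newton's method converges globally on the Bellman equation (Puterman and Brumelle 1979), but each step solves an $n\times n$ linear system. Liu et al. (2024) reduce this cost by applying the sketched Newton–Raphson method of Yuan, Lazaric, and Gower (2022) to a smooth Bellman operator. Their algorithm, SNVI, samples $k\ll n$ equations and moves toward the nearest solution of their linearization. They prove a sublinear rate under star-convexity assumptions, which they check numerically.

The usual safeguard for a Newton-type method is a shorter step, and here it looks particularly promising. The Bellman Jacobian is uniformly invertible, so the squared residual has no spurious stationary point. This leads to our question: *once the Bellman equations are sketched, is there always a step size that makes Newton's method efficient?*

Our answer has two parts.

- **Convergence survives sketching.** For every MDP and sketch size, SNVI with a sufficiently small constant step converges almost surely at a linear rate (Theorem 1). Star-convexity is not needed.
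- **Efficiency does not.** For every discount factor, there are well-conditioned MDPs on which SNVI needs $e^{\Omega(n)}$ iterations under every step-size schedule (Theorem 2). Value iteration solves them to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ sweeps, independently of $n$.

The cause is the scale invariance of the Newton step. For $k=1$, the expected direction is proportional to $\sum_s F_s\nabla F_s/\|\nabla F_s\|^2$, where $F_s$ is the Bellman residual of state $s$. The weights $\|\nabla F_s\|^{-2}$ depend on the current policy, so this field need not be a gradient. We use a small variation in these weights to pass a residual around a ring of states faster than the algorithm can remove it.

## Related Work

The closest results are the global rates of Yuan, Lazaric, and Gower (2022) and Liu et al. (2024) under star-convexity. For $k=1$, SNVI is a nonlinear Kaczmarz method. Such methods are usually analyzed under a tangential cone condition (Wang et al. 2022). Gao and Chen (2023) treat componentwise convex systems, but restrict either the sign of the selected residual or the variation of the gradients. Theorem 1 needs none of these conditions for Bellman equations. Theorem 2 shows that concavity, monotonicity and uniform conditioning together do not give even a subexponential bound. We know of no earlier superpolynomial lower bound for SNVI.

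Unnormalized residual descent behaves differently. Lee and Yang (2026) prove a global Polyak–Łojasiewicz inequality and geometric convergence for the tabular soft Bellman residual. Orvieto, Lacoste-Julien, and Loizou (2022) show that normalization can bias stochastic Polyak steps, but their bias requires that the sampled losses have no common minimizer. Our equations always have a common root. Li, Wang, and Arora (2022) analyze a different rotating example, in which noise drives stochastic gradient descent along a circle of minimizers.

Our proofs use a volume-sampling identity (Rodomanov and Kropotov 2020), perturbed Lyapunov functions (Kushner and Yin 2003), and the exponential drift method (Hajek 1982).

## Preliminaries

Consider an MDP with $n$ states, a finite action set $\mathcal A$, rewards $r_{sa}$, transition vectors $P_{sa}$ and discount factor $\gamma$. The smooth Bellman operator is

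$$T_\beta(v)_s=\frac1\beta\log\sum_{a\in\mathcal A}e^{\beta(r_{sa}+\gamma P_{sa}^\top v)},$$

where $\beta=\infty$ denotes the maximum. It is a $\gamma$-contraction in the max-norm, with fixed point $v^*_\beta$. Let $F(v)=v-T_\beta(v)$. Its Jacobian $J=J(v)$ has rows

$$J_s=\mathbf e_s-\gamma\sum_a\pi(a|s)P_{sa},$$

where $\pi$ is the softmax policy at $v$. For $\beta=\infty$, any greedy policy may be used.

**The SNVI Algorithm.** We study the coordinate sketches used by Liu et al. (2024). At iteration $t$, draw a fresh, uniformly random set $B_t$ of $k$ states and put

$$v_{t+1}=v_t-\alpha_t d_{B_t}(v_t),\qquad d_B=J_B^\top(J_BJ_B^\top)^{-1}F_B. \tag{1}$$

The subscript $B$ selects rows. This is their equation (10), with $\nabla F=J^\top$ as in Yuan, Lazaric, and Gower (2022). Taking $k=n$ and $\alpha_t=1$ gives Newton's method.

We use two published facts. Let $I_B$ consist of the columns of the identity indexed by $B$.

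**Fact 1** (Rodomanov and Kropotov 2020, Lemma 3.3). *Let $A=Q\operatorname{diag}(\lambda)Q^\top$ be positive definite, with $Q$ orthogonal. Then*

$$\sum_{|B|=k}\det(A_{BB})\,I_BA_{BB}^{-1}I_B^\top=Q\operatorname{diag}(p_1,\dots,p_n)Q^\top,$$

*where $p_i$ is the elementary symmetric polynomial of degree $k-1$ in $(\lambda_j)_{j\ne i}$.*

**Fact 2** (Hoeffding 1963, Theorem 4). *For real numbers $c_s$ and a uniform $k$-subset $B$,*

$$\mathbb E\exp\Big(\sum_{s\in B}c_s\Big)\le\Big(\frac1n\sum_se^{c_s}\Big)^k.$$

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\operatorname{avg}_X$ for the average over $s\in X$, and $(a)_+=\max(a,0)$.

## Almost Sure Convergence

Fix $\beta<\infty$ and write $v^*=v^*_\beta$. We first show that some sketch always makes progress.

**Lemma 1.** *If $v\ne v^*$, then $\langle J^\top F,d_B\rangle>0$ for some set $B$ of size $k$.*

*Proof.* With $A=JJ^\top$, this inner product is $F^\top AI_BA_{BB}^{-1}I_B^\top F$. By Fact 1, its sum over $B$ with weights $\det A_{BB}$ equals $F^\top Q\operatorname{diag}(\lambda_ip_i)Q^\top F>0$. ∎

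**Theorem 1** (Almost sure linear convergence). *Fix an MDP, $\beta<\infty$ and $1\le k\le n$, and let $\mu=k(1-\gamma)^2/(4n^3)$. There is $\alpha_0\in(0,1]$ such that, for every constant step $\alpha\in(0,\alpha_0]$ and every $v_0$,*

$$\sup_t\,(1-\alpha\mu/2)^{-t}\|v_t-v^*\|^2<\infty\quad\text{almost surely}.$$

*Proof.* We have $\|J\|\le2\sqrt n$ and $\|J^{-1}\|\le\sqrt n/(1-\gamma)$. The orthogonal projector $\Pi_B$ onto the row space of $J_B$ satisfies $\Pi_B\succeq J_B^\top J_B/\|J\|^2$. Hence $\mathbb E\Pi_B\succeq\mu I$.

Let $e=v-v^*$ and $\Delta=e-J^{-1}F$, so that $d_B=\Pi_B(e-\Delta)$. The next error $e^+$ satisfies

$$\begin{aligned}\mathbb E\|e^+\|^2&=\mathbb E\big[\|(I-\Pi_B)e\|^2+\|(1-\alpha)\Pi_Be+\alpha\Pi_B\Delta\|^2\big]\\&\le(1-\alpha\mu)\|e\|^2+\alpha\|\Delta\|^2.\end{aligned}$$

Each entry of $Jv-F$ is an average reward plus an entropy divided by $\beta$, so $\Delta$ is uniformly bounded. Since $J$ is Lipschitz, also $\|\Delta\|=O(\|e\|^2)$. Thus there are radii $0<r_0<r_1$, independent of $\alpha$, such that

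$$\mathbb E\|e^+\|^2\le(1-\alpha\mu/2)\|e\|^2\quad\text{if }\|e\|\le r_0\text{ or }\|e\|\ge r_1.$$

Consequently, the ball $\|e\|\le r_1$ is reached almost surely from every start. Also, $(1-\alpha\mu/2)^{-t}\|e_t\|^2$ is a supermartingale until $\|e_t\|$ exceeds $r_0$. From a start with $\|e\|\le r_0/2$, it stays below $r_0^2$ forever with probability at least $3/4$.

It remains to connect the two balls. Recall that $\|F\|_\infty\ge(1-\gamma)\|e\|_\infty$. Choose $0<\rho_0<\rho_1$ so that $\|F\|\le\rho_0$ implies $\|e\|\le r_0/2$, and $\|e\|\le r_1$ implies $\|F\|\le\rho_1$. The set $\{\rho_0\le\|F\|\le\rho_1\}$ is compact. By Lemma 1 and Taylor's theorem, there are $\alpha_0,c'>0$ such that at each of its points some sketch decreases $\|F\|^2$ by at least $c'\alpha$, for all $\alpha\le\alpha_0$. A bounded number of suitable sketches therefore leads from the large ball to the small one.

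The event in the theorem thus has probability bounded below, uniformly over starting points. It is invariant under time shifts, so Lévy's zero–one law gives it probability one. ∎

## An Exponential Lower Bound

The preceding proof waits for a favorable run of sketches. Our main result shows that the wait can be exponentially long.

**Theorem 2** (Exponential lower bound). *For every $\gamma\in(0,1)$, there are constants $c,\beta_0,n_0>0$ and a finite set $\mathcal A$ with the following property. For every $n\ge n_0$, there is an MDP with $n$ states, action set $\mathcal A$, discount factor $\gamma$ and rewards in $[-1,1]$ such that:*

1. *Its only cycles are self-loops, and all singular values of $J(v)$ lie in $[c,1/c]$ for all $v$ and $\beta$.*
2. *Let $1\le k\le cn$. Let $\alpha_t\in[0,1]$ and $\beta_t\in[\beta_0,\infty]$ be chosen by any rule before $B_t$ is drawn. With probability at least $1-e^{-cn}$, SNVI started from $v_0=0$ satisfies*

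$$\|v_t-v^*_\beta\|_\infty\ge c\qquad\text{for all }t\le e^{cn}\text{ and all }\beta\in(0,\infty].$$

We design smooth residual functions, realize them by an MDP, and find a region on whose boundary the drift points inward. We then bound the probability of leaving it. The parameters $\delta,q,K,\tau,M,\epsilon,R$ are chosen in this order and depend only on $\gamma$.

### A Rotating Residual

Define

$$h(w)=w-\frac{\gamma}{100}\log(1+e^w),\qquad G(t)=\cos^3(\pi t/4)\,\mathbf 1_{|t|\le2},\qquad\sigma=-GG'.$$

These functions are $C^2$, with $1-\gamma/100<h'<1$ and $h''<0$. Expanding $\cos^6$ gives $\sum_{j\in\mathbb Z}G(t-j)^2=5/4$. Hence $\int G^2=5/4$ and $\sum_j\sigma(t-j)=0$. It follows that

$$\omega(t):=\sum_j\frac{\sigma(t-j)}{h'(\sigma(t-j))^2}=\sum_j\sigma(t-j)\left[\frac1{h'(\sigma(t-j))^2}-\frac1{h'(0)^2}\right]>0. \tag{2}$$

Indeed, every term on the right is nonnegative, and $\sigma>0$ on $(0,2)$. By periodicity, $\omega_0:=\min\omega>0$. Inequality (2) will drive the rotation.

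Take an integer $q\ge8$, and extend $G$ and $\sigma$ periodically from $[-q/2,q/2]$. Write a nonzero $x\in\mathbb R^2$ as

$$x=e^\ell\big(\cos(2\pi\theta/q),\ \sin(2\pi\theta/q)\big).$$

For $j=1,\dots,q$, let $G_j=G(\theta-j)$. Choose compactly supported $C^2$ functions $g_j,\sigma_j$ on $\mathbb R^2$ with

$$g_j(x)=(1+\ell^2)G_j,\qquad\sigma_j(x)=\sigma(\theta-j)\qquad\text{for }|\ell|\le2.$$

Set

$$\begin{aligned}\psi_j(w,x)&=h(w+\sigma_j(x))-h(\sigma_j(x))-g_j(x),\\ \Phi_j(y,z,x)&=\psi_j(y-z-K\|x\|^2,\,x).\end{aligned}$$

**Lemma 2.** *For sufficiently large $K\ge1$, every $\Phi_j$ is concave on $\mathbb R^4$.*

*Proof.* Let $a=y-z-K\|x\|^2+\sigma_j(x)$. The Hessian is the sum of $h''(a)\nabla a\nabla a^\top\preceq0$ and the $x$-block

$$h'(a)(\nabla^2\sigma_j-2KI)-\nabla^2(h\circ\sigma_j+g_j).$$

This block is negative definite for large $K$, because $h'>0.99$. ∎

### The MDP Instances

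Let $M$ be a large integer and $\epsilon>0$ be small. For large $n$, choose a multiple $N$ of $4qM$ in $[\epsilon^2n/2,\epsilon^2n]$. There are three kinds of states.

- The set $L$ contains $N$ *decision states*, split into equal groups $L_1,\dots,L_q$.
- The set $H$ contains $N/M$ *hubs*. Each has a label $b_s\in\{\pm1\}^2$, and the four labels occur equally often.
- The remaining states form the set $O$ of *sinks*, with $|O|\ge n/2$.

Hubs and sinks are absorbing, with reward zero under every action. Define

$$z=\frac\gamma2\operatorname{avg}_Hv_s,\qquad x=\frac{\gamma\tau}2\operatorname{avg}_H(v_sb_s),\qquad o=\frac1N\sum_{s\in O}v_s,\qquad\Lambda=\frac{\gamma^2M}4.$$

Let $\mathcal K=\{(y,z,x):|y|,|z|\le32K,\ \|x\|\le5\}$. The tangent plane of $\Phi_j$ at a point of $\mathcal K$ has the form $D(y-z)+\zeta^\top x-r$, with $1-\gamma/100<D<1$. Choose $\tau>0$ so that $62K^2\tau^2\le0.1$ and $\tau\|\zeta\|_1\le0.99$ for all these planes.

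Each plane defines an action at $s\in L_j$. The action earns $r$, stays at $s$ with probability $(1-D)/\gamma$, and moves to each hub $s'$ with probability

$$\frac{D-\tau\zeta^\top b_{s'}}{2|H|}.$$

These probabilities are nonnegative and total less than one. The remaining probability $P(O)$ is spread uniformly over the sinks. Direct substitution gives

$$v_s-r-\gamma P^\top v=D(v_s-z)+\zeta^\top x-r-\gamma P(O)\operatorname{avg}_Ov. \tag{3}$$

Let $\mathcal A\subset\mathcal K$ be a finite set whose tangent planes have minimum within $\epsilon^2$ of $\Phi_j$ on $\mathcal K$, for every $j$. This is the action set. Choose $\beta_0$ so that

$$\iota:=\frac{\log|\mathcal A|}{\beta(1-\gamma)}\le\epsilon^3\qquad\text{for }\beta\ge\beta_0.$$

We start from the vector $v^{\rm in}$ equal to $K$ on $L$, to $2(b_s)_1/(\gamma\tau)$ on $H$, and to $0$ on $O$. It has $z=0$ and $x=(1,0)$. The starting point and rewards will be normalized at the end.

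### Drift Analysis

For $s\in L_j$, put

$$w_s=v_s-z-K\|x\|^2,\qquad D_s=h'(w_s+\sigma_j(x)),\qquad u_s=\psi_j(w_s,x)/D_s.$$

For $|\ell|\le1.1$, the mean value theorem gives

$$|u_s-w_s|\le|w_s|/50+3G_j. \tag{4}$$

Let $P_s^0$ be the transition vector of the tangent plane at $(v_s,z,x)$ itself. Define the *ideal steps*

$$d^s=\frac{u_s}{D_s}(\mathbf e_s-\gamma P_s^0)\quad(s\in L),\qquad d^s=v_s\mathbf e_s\quad(s\notin L).$$

Lemma 4 will show that $d_B$ is close to $\sum_{s\in B}d^s$.

We track the *statistics* $z$, $x$, $o$, $y_j=\operatorname{avg}_{L_j}v_s$ and $Q_j=\operatorname{avg}_{L_j}v_s^2$. The *drift* of a statistic $m$ is

$$\dot m=\sum_s\,[m(v-d^s)-m(v)].$$

The drift of a smooth function of the statistics is defined by the chain rule.

Let $\bar u=\operatorname{avg}_Lu_s$ and

$$f_\ell=-\sum_j\operatorname{avg}_{L_j}\frac{\psi_j\,\partial_\ell\psi_j}{D_s^2},\qquad f_\theta=-\sum_j\operatorname{avg}_{L_j}\frac{\psi_j\,\partial_\theta\psi_j}{D_s^2}.$$

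Here the derivatives are taken at fixed $w$, and all terms are evaluated at $(w_s,x)$. The ideal step of $s\in L_j$ changes $v_s$ by $-u_s$, changes $z$ by $\Lambda u_s/N$, and changes $x$ by

$$\frac{\Lambda\tau^2u_s}{ND_s}\,(2KD_sx-\nabla_x\psi_j).$$

Adding the contributions of the absorbing states yields

$$\dot z=\Lambda\bar u-z,\qquad\dot\ell=\Lambda\tau^2\Big(2K\bar u+\frac{f_\ell}{q\|x\|^2}\Big)-1,\qquad\dot\theta=\frac{\Lambda\tau^2q\,f_\theta}{4\pi^2\|x\|^2}. \tag{5}$$

Next define

$$\xi=\operatorname{avg}_Lv_s+z/\Lambda,\qquad p=\xi-z-K\|x\|^2,\qquad E_j=\operatorname{avg}_{L_j}(v_s-\xi)^2.$$

Then $\dot\xi=-z/\Lambda$ and $w_s=v_s-\xi+p$. Let $\nu=\Lambda\tau^2q\omega_0/800$. Let $\Gamma\ge0$ be a $q$-periodic function with

$$\Gamma'=-27\big(G^2-\tfrac5{4q}\big).$$

It exists because the right side has mean zero. Our *barrier functions* are

$$\Psi_1=(\ell-2K\tau^2z)^2,\qquad\Psi_2=\Big(\frac{4p}\delta\Big)^2,\qquad\Psi_3=\Big(\frac\xi{20K}\Big)^2,$$

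$$\Psi_4=o^2,\qquad\Psi_{5,j}=\frac{E_j+\Gamma(\theta-j)/\nu}{\delta^2}.$$

The term $\Gamma$ records that each group is disturbed during only a small part of a rotation. Call $v$ *trapped* if $x\ne0$, all barrier functions are at most $1$, and $|v_s|\le30K$ on $L$.

**Lemma 3** (Inward drift). *The parameters $\delta,q,K,\tau,M$ and a constant $c_0>0$ can be chosen, independently of $\epsilon$ and $n$, so that every barrier function satisfies $\Psi(v^{\rm in})\le0.01$ and*

$$v\text{ trapped},\quad\Psi(v)\ge1/2\qquad\Longrightarrow\qquad\dot\Psi(v)\le-c_0.$$

*Proof.* Take $\delta\le1/4$ and let $v$ be trapped. Then $z\le\xi-p\le21K$, so $\Psi_1\le1$ gives $\ell\le1.1$. We obtain in turn

$$\|x\|^2\le10,\quad|z|\le31K,\quad2K\tau^2|z|\le0.1,\quad|\ell|\le1.1. \tag{6}$$

Also $E_j\le\delta^2$ and $|p|\le\delta/4$, so $\operatorname{avg}_{L_j}|w_s|\le5\delta/4$.

*Choice of $\delta$.* If every $w_s$ were zero, we would have

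$$f_\ell=-2\ell(1+\ell^2)\sum_j\frac{G_j^2}{h'(\sigma_j)^2},\qquad f_\theta=(1+\ell^2)^2\omega(\theta).$$

For any values of the $w_s$, only the at most four groups with $G_j\ne0$ contribute to $f_\ell$ and $f_\theta$. The function $\psi_j$ is $1$-Lipschitz in $w$ and bounded at $w=0$. The factors $\partial_\ell\psi_j/D_s^2$ and $\partial_\theta\psi_j/D_s^2$ are bounded and Lipschitz in $w$, with absolute constants. So the true values differ from those displayed by $O(\delta)$, uniformly in all later parameters.

Fix $\delta$ so that both differences are at most $\min(\omega_0,1)/2$. Then $|f_\ell|\le7$, and $\operatorname{sgn}(\ell)f_\ell\le-1$ whenever $|\ell|\ge0.6$. By (5),

$$\nu\le\dot\theta\le C_1\nu, \tag{7}$$

where $C_1$ depends only on $\gamma$.

*Choice of the other parameters.* Fix $q$ with $12/q\le\delta/20$ and $34C_1/q\le\delta^2/10$. Fix $K$ and $\tau$ as above. We check each barrier for sufficiently large $\Lambda$, that is, for sufficiently large $M$.

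If $\Psi_1\ge1/2$, then (6) shows that $|\ell|\ge0.6$ and that $\ell$ has the sign of $\ell-2K\tau^2z$. The drift of the latter is

$$\frac{\Lambda\tau^2f_\ell}{q\|x\|^2}-1+2K\tau^2z.$$

For large $\Lambda$, it has the opposite sign and magnitude at least one.

If $\Psi_2\ge1/2$, then $|p|\ge0.17\delta$. By (4), for large $\Lambda$,

$$|\bar u-p|\le31K/\Lambda+\delta/40+12/q\le\delta/10.$$

Thus $\operatorname{sgn}(p)\bar u\ge0.07\delta$. By (5),

$$\dot p=-\Lambda\big[(1+4K^2\tau^2\|x\|^2)\bar u+2K\tau^2f_\ell/q\big]+O(K).$$

Since $14K\tau^2/q\le0.02\delta$, we get $\operatorname{sgn}(p)\dot p\le-0.05\delta\Lambda+O(K)\le-1$.

If $\Psi_3\ge1/2$, then $|\xi|\ge14K$, while $|z-\xi|\le11K$. Hence $\xi\dot\xi=-\xi z/\Lambda\le-42K^2/\Lambda$.

If $\Psi_4\ge1/2$, then $|o|\ge0.7$. By (4), $|\dot o+o|\le\operatorname{avg}_L|u_s/D_s|\le2\delta\le1/2$. Hence $o\dot o\le-0.14$.

Finally, (4) gives $|v_s-u_s-\xi|\le|v_s-\xi|/50+1.02|p|+3G_j$ on $L_j$. Using $(a+b+c)^2\le3(a^2+b^2+c^2)$, we find

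$$\begin{aligned}\dot E_j&=\operatorname{avg}_{L_j}(v_s-u_s-\xi)^2-E_j-2(y_j-\xi)\dot\xi\\&\le-0.99E_j+0.2\delta^2+27G_j^2+62K\delta/\Lambda.\end{aligned}$$

By (7), the drift of $\Gamma(\theta-j)/\nu$ is at most $-27G_j^2+34C_1/q$. Take $\Lambda$ so large that $\Gamma/\nu\le0.01\delta^2$ and $62K\delta/\Lambda\le0.05\delta^2$. If $\Psi_{5,j}\ge1/2$, then $E_j\ge0.49\delta^2$, and so $\dot\Psi_{5,j}\le-0.1$.

At $v^{\rm in}$ we have $\ell=z=p=o=E_j=0$ and $\xi=K$, which gives the initial bounds. ∎

### Escape Analysis

From now on, $C$ denotes constants that depend only on the parameters fixed in Lemma 3. They do not depend on $\epsilon$, $R$ or $n$, and $\epsilon$ is taken small in terms of them.

An absorbing state can build up a large value if it is not sampled for a long time. To control this, take $R\ge2$ and call $v$ *tame* if

$$\sum_{s\notin L}(|v_s|-R+2)_+\le\epsilon N.$$

For $s\notin L$, let $\varphi_s=(|v_s|-R)_+$ and $\epsilon_s=\epsilon^3$. For $s\in L$, let $\varphi_s=0$ and $\epsilon_s=\epsilon$. Put $U=N^{-1}\sum_s\varphi_s$. Then $N^{-1}\sum_s\epsilon_s\le3\epsilon$, and $U\le\epsilon$ for tame $v$. Throughout, we assume

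$$k\le\epsilon^3N/R^2,\qquad\alpha\in[0,1],\qquad\beta\ge\beta_0.$$

**Lemma 4** (One sketched step). *Let $v$ be trapped and tame. Put $v^+=v-\alpha d_B$ and $Z=kR+\sum_{s\in B}\varphi_s\le2\epsilon N$. Then:*

1. *$\|d_B\|_1\le CZ$, and $d_B=\sum_{s\in B}d^s+\rho$ with $\|\rho\|_1\le C\sum_{s\in B}(\epsilon_s+\epsilon\varphi_s)$.*
2. *$x(v^+)\ne0$, and $|v_s^+|\le30K$ on $L$.*
3. *For $s\notin L$, the quantity $Y_s=(|v_s|-1)_+$ satisfies $Y_s^+\le(1-\alpha\mathbf 1_{s\in B})Y_s+C\alpha k/N$.*

*Proof.* Let $s\in L_j$ and hold the sink values fixed. By (3), $F_s$ is a concave function of $(v_s,z,x)$. Since $|\operatorname{avg}_Ov|\le2\epsilon^2$, it is within $4\epsilon^2$ of $\Phi_j$ on $\mathcal K$. The $\pi$-average $g$ of the action slopes is a supergradient of this function. By (6), $\mathcal K$ contains the unit ball around the current point. Comparing values at displacement $\epsilon e$, for any unit vector $e$, gives

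$$\epsilon\langle g,e\rangle\ge\epsilon\langle\nabla\Phi_j,e\rangle-C\epsilon^2.$$

Thus $\|g-\nabla\Phi_j\|\le C\epsilon$. The transition vector is affine in the slope, so

$$|F_s-\Phi_j|+\|J_s-(\mathbf e_s-\gamma P_s^0)\|_1\le C\epsilon. \tag{8}$$

For $s\notin L$, divide $F_s$ and $J_s$ by $1-\gamma$. This leaves (1) unchanged and gives $F_s=v_s-\iota$ and $J_s=\mathbf e_s$. In particular, $\|F_B\|_1\le CZ$.

Every row now has diagonal entry in $[0.99,1]$, other entries at most $C/N$ in magnitude, and $\ell_1$-norm at most $2$. Hence $J_BJ_B^\top$ differs from $\operatorname{diag}(J_{ss}^2)$ by at most $C/N$ in each entry. Write $d_B=\sum_{s\in B}\lambda_sJ_s$, where $J_BJ_B^\top\lambda=F_B$. Since $k/N\le\epsilon^3$,

$$\|\lambda\|_1\le2\|F_B\|_1\le CZ,\qquad|\lambda_s-F_s/J_{ss}^2|\le CZ/N.$$

With (8), this gives $\|d_B\|_1\le CZ$ and $\|\rho\|_1\le C\sum_B\epsilon_s+CkZ/N$. Part 1 follows from the bound on $k$.

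The point $x$ moves by at most $CZ/N\le C\epsilon$, so it remains nonzero. A decision state changes only when sampled, and then

$$v_s^+=(1-\alpha)v_s+\alpha\big(v_s-u_s+O(\epsilon)\big).$$

By (4), $|v_s-u_s|\le21K+51K/50+3\le26K$. This proves part 2.

For a sampled absorbing state, $J_Bd_B=F_B$ gives $v_s^+=(1-\alpha)v_s+\alpha\iota$. An unsampled one moves by at most $C\alpha k/N$, since $|\lambda_{s'}|\le C$ on $B\cap L$. This proves part 3. ∎

Adding a multiple of $U$ to a barrier cancels the effect of unusually large absorbing values.

**Lemma 5** (Barrier increments). *There is a constant $C_2$, independent of $\epsilon$, $R$ and $n$, with the following property. For a barrier $\Psi$, let $V=\Psi+C_2U$. For each trapped and tame $v$, there are numbers $c_s$, independent of $B$, such that*

$$V(v^+)-V(v)\le\frac\alpha N\sum_{s\in B}c_s,\qquad|c_s|\le CR,\qquad\frac1N\sum_sc_s\le\dot\Psi(v)+C\epsilon.$$

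*Proof.* Let $m$ be the vector of statistics and $\Delta_s=m(v-d^s)-m(v)$. Each linear statistic changes by its component of $\alpha\sum_B\Delta_s$, up to an error of $C\alpha\|\rho\|_1/N$. For $Q_j$, the same expression is an upper bound. This follows from convexity of the square, since decision values are bounded and distinct ideal steps change distinct decision coordinates.

The function $\Psi$ is nondecreasing in each $Q_j$ and is $C^2$ near the compact set of trapped statistics. Its Taylor remainder is at most

$$C(\alpha Z/N)^2\le\frac{C\alpha}N\sum_B(\epsilon^3+\varphi_s).$$

The numbers $N\langle\nabla\Psi,\Delta_s\rangle$ sum to $N\dot\Psi$ and have magnitude at most $C(R+\varphi_s)$. Clip them to $[-CR,CR]$ and call the results $\tilde c_s$. Each changes by at most $C\varphi_s$, so

$$\Psi(v^+)-\Psi(v)\le\frac\alpha N\sum_B(\tilde c_s+C\epsilon_s+C\varphi_s),\qquad\frac1N\sum_s\tilde c_s\le\dot\Psi+C\epsilon. \tag{9}$$

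To bound the change in $NU$, apply the step in three stages.

- The ideal steps of the absorbing states reduce $NU$ by at least $\alpha\sum_B\varphi_s$ and increase no $|v_s|$.
- The ideal steps of the decision states move each absorbing coordinate by at most $C\alpha|B\cap L|/N\le1$. Only coordinates with $|v_s|>R-1$ can contribute, and there are at most $\epsilon N$ of them. This adds at most $C\alpha\epsilon|B\cap L|$.
- The remainder adds at most $\alpha\|\rho\|_1$.

For small $\epsilon$, we obtain

$$U(v^+)-U(v)\le\frac\alpha N\sum_B(C\epsilon_s-\varphi_s/2).$$

Adding a large multiple of this to (9) proves the claim with $c_s=\tilde c_s+C\epsilon_s$. ∎

Now fix $\epsilon$ so small that Lemmas 4 and 5 hold, $C_2\epsilon\le0.1$, and the last error $C\epsilon$ in Lemma 5 is at most $c_0/2$. Run SNVI from $v^{\rm in}$, and let $t^*$ be the first time at which $v_t$ is not both trapped and tame.

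**Lemma 6** (Tameness). *There are $R$ and $c_1>0$ such that $U(v^{\rm in})=0$ and, for every schedule and every integer $\bar t\ge0$,*

$$\Pr(t^*\le\bar t\text{ and }v_{t^*}\text{ is not tame})\le(\bar t+1)e^{-c_1n}.$$

*Proof.* Define the clock $\chi_t=\sum_{t'<t}\alpha_{t'}k/n$, and assign step $t$ to *epoch* $\lfloor\chi_t\rfloor$. Since $k\le n/2$, the steps of an epoch advance the clock by at most $3/2$. Those of a completed epoch advance it by at least $1/2$.

Fix $i$ and work on the event that epoch $i$ is reached. For $s\notin L$ and $0\le a\le i$, let $X_s(a)$ be the sum of $\alpha_t\mathbf 1_{s\in B_t}$ over epochs $i-a,\dots,i-1$. Let $A_s$ be the largest such $a$ with $X_s(a)\le a/8$. If $t\le t^*$ lies in epoch $i$, unrolling part 3 of Lemma 4 gives

$$|(v_t)_s|\le C\epsilon^{-2}\Big(1+\sum_{a=0}^ie^{-X_s(a)}\Big)\le C'(A_s+1), \tag{10}$$

where $C'$ does not depend on $R$ or $n$.

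Fix integers $a_s\in[0,i]$ and put $I_t=\{s\notin L:i-a_s\le\lfloor\chi_t\rfloor<i\}$. This set is known before $B_t$ is drawn. By Fact 2 and $1-e^{-\alpha}\ge\alpha/2$, the process

$$\exp\sum_{t'<t}\alpha_{t'}\Big(\frac{k|I_{t'}|}{2n}-|B_{t'}\cap I_{t'}|\Big)$$

is a supermartingale. If $X_s(a_s)\le a_s/8$ for all $s$, it reaches at least $\exp(\sum_sa_s/8)$. So this event has probability at most $\exp(-\sum_sa_s/8)$.

For an integer $A\ge1$, set $R=C'(A+1)+2$ and $\Theta=\epsilon N/C'$. By (10), $U(v^{\rm in})=0$, and a failure of tameness at time $t^*$ in epoch $i$ forces $\sum_sA_s\mathbf 1_{A_s\ge A}\ge\Theta$. A union bound over the values of these summands bounds its probability by

$$e^{-\Theta/16}\Big(1+\sum_{a\ge A}e^{-a/16}\Big)^n.$$

Since $\Theta\ge\epsilon^3n/(2C')$, a sufficiently large constant $A$ makes this at most $e^{-\Theta/32}$. Summing over $i\le\bar t$ finishes the proof. ∎

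*Proof of Theorem 2.* Fix a barrier $\Psi$, let $V=\Psi+C_2U$, and suppose $t<t^*$.

If $V(v_t)\ge0.6$, then $\Psi(v_t)\ge1/2$. Lemmas 3 and 5 give $n^{-1}\sum_sc_s\le-c_0\epsilon^2/4$. For a sufficiently small constant $\kappa>0$, Fact 2 yields

$$\mathbb E\big[e^{\kappa N(V(v_{t+1})-V(v_t))}\mid\text{past}\big]\le\Big(1-\frac{\kappa\alpha_tc_0\epsilon^2}4+\kappa^2\alpha_t^2C^2R^2\Big)^k\le1.$$

One value of $\kappa$ works for all $\alpha_t\in[0,1]$. If instead $V(v_t)<0.6$, then $V(v_{t+1})\le0.6+CRk/N\le0.7$. Combining the cases,

$$\mathbb E\,e^{\kappa NV(v_{\bar t\wedge t^*})}\le(\bar t+1)e^{0.7\kappa N}.$$

By part 2 of Lemma 4, at time $t^*$ either tameness fails or some barrier exceeds $1$. Markov's inequality and Lemma 6 give

$$\Pr(t^*\le\bar t)\le(\bar t+1)\big[(q+4)e^{-0.3\kappa N}+e^{-c_1n}\big].$$

Since $N\ge\epsilon^2n/2$, this is at most $e^{-cn}$ for $\bar t=\lfloor e^{cn}\rfloor$, when $c$ is small and $n$ is large. For small $c$, the condition $k\le cn$ also implies our standing bound on $k$.

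Every $v^*_\beta$ is constant on the hubs, so $x(v^*_\beta)=0$. A trapped $v$ therefore satisfies

$$e^{-1.1}\le\|x(v)\|\le\gamma\tau\|v-v^*_\beta\|_\infty.$$

To normalize the instance, use reward shaping (Ng, Harada, and Russell 1999). Replace $r_{sa}$ by $(r_{sa}+\gamma P_{sa}^\top v^{\rm in}-v_s^{\rm in})/C_3$, where the constant $C_3$ puts all rewards in $[-1,1]$. The substitutions $v\mapsto(v-v^{\rm in})/C_3$ and $\beta\mapsto C_3\beta$ divide $F$ by $C_3$ and preserve $J$. They map the run above to a run from zero. This proves part 2 after adjusting $c$ and $\beta_0$.

For part 1, write $J=J_{\rm diag}-W$. The diagonal entries lie in $[1-\gamma,1]$. The matrix $W$ is supported on decision rows and absorbing columns, so the only cycles are self-loops and $(J_{\rm diag}^{-1}W)^2=0$. Its $N$ nonzero rows have entries in $[0,C/N]$ and sums at most one, so its Frobenius norm is at most $C$. Thus $J$ and $J^{-1}=(I+J_{\rm diag}^{-1}W)J_{\rm diag}^{-1}$ have bounded norms. ∎

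**Remark 1.** For a constant $\alpha\in(0,1)$, Theorem 4 of Liu et al. (2024) would give a polynomial iteration bound on these instances. Its star-convexity assumption therefore fails on some MDP for every discount factor. By part 1 of Theorem 2, this happens even though $\|F\|^2$ satisfies a global Polyak–Łojasiewicz inequality with a constant independent of $n$.

## Conclusion

Damping makes SNVI converge on every MDP, but no step-size schedule makes it efficient on every MDP. The lower bound holds for every discount factor and every $k=o(n)$, which is the regime that motivates sketching. It also covers schedules that increase $\beta$ from $\beta_0$ onward, and the unsmoothed Bellman operator.

The result concerns the worst case. Its constants are not optimized, and it does not conflict with the good behavior that Liu et al. (2024) observe on standard benchmarks. It leaves open sketch sizes above $cn$, dense or nonuniform sketches, and line searches performed after the sketch is drawn.
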